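\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\AUD}{\texttt{Ada-Audit}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inc}{\mathrm{inc}}

\title{Adaptive Bandit and Reinforcement Learning\\ under Piecewise Polynomial Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits and episodic reinforcement learning when the unknown parameter follows a trend whose discrete $k^{th}$ order total variation is $C_n$. To our knowledge, the best dynamic regret previously available with polynomial dependence on the dimension and no prior knowledge of the drift is of order $n^{2/3}$. Building on the restart rule that \citet{BW20} designed for forecasting, we give a \emph{polynomial time} policy with regret $\tilde O(\sqrt n+n^{\frac{k+2}{2k+3}}C_n^{\frac1{2k+3}})$. This rate is \emph{minimax optimal} up to logarithms, and the policy \emph{does not know} $C_n$. For linear bandits, an exponential time variant is optimal in the dimension too. Both results come from a black-box theorem: in any oblivious environment, a learner with a known regret rate can be restarted almost as well as if the change points were known. The optimal reward may move freely between change points. The same theorem extends adaptation to an unknown number of best-arm switches to linear and contextual bandits.
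\end{abstract}

\section{Introduction}

The demand for a product and the wear of a machine change over time, and they tend to change along a trend. A forecaster who extrapolates the trend does much better than one who treats it as a series of level shifts. \citet{BW20} made this precise. If a sequence has $k^{th}$ order total variation $C_n$, their \texttt{Ada-VAW} policy predicts it from noisy observations with total squared error $\tilde O(n^{1/(2k+3)}C_n^{2/(2k+3)})$, without being told $C_n$.

A forecaster receives the same data whatever it predicts. An agent that acts sees only the outcome of its own decision. In this paper we ask whether such an agent, in a linear bandit or a Markov decision process (MDP), can exploit trends at the optimal rate without knowing how rough they are.

We first fix notation. We write $[n]=\{1,\dots,n\}$, and intervals are sets of consecutive integers. The norm $\|\cdot\|$ is Euclidean, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\log$ is the natural logarithm. For $\theta_1,\dots,\theta_n\in\R^d$ let $D\theta_t=\theta_{t+1}-\theta_t$ and
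\[
\TV^k(\theta_{1:n})=n^k\sum_{t=1}^{n-k-1}\|D^{k+1}\theta_t\|.
\]
When $\theta_t=f(t/n)$, this is the discrete version of $\int_0^1\|f^{(k+1)}\|$. It vanishes on polynomials of degree $k$. For $k=0$ it is the usual variation budget.

The agent and the environment interact as in Figure~\ref{fig:proto}.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14cm}
\begin{enumerate}
\item The agent announces a policy for horizon $n$.
\item For every $t\in[n]$ the adversary fixes a decision set $\cX_t$, possibly with side information, and a feedback distribution for each $x\in\cX_t$. The feedback includes a reward in $[-1,1]$ with mean $\mu_t(x)$.
\item In round $t$ the agent sees $\cX_t$ and the side information, picks $x_t\in\cX_t$, and receives a fresh draw of the feedback for $x_t$. We call its reward $y_t$.
\item The dynamic regret is $R_n=\sum_{t=1}^n g_t(x_t)$, where $g_t(x)=\sup_{x'\in\cX_t}\mu_t(x')-\mu_t(x)\in[0,2]$.
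\end{enumerate}
\end{minipage}}
\caption{Interaction protocol}\label{fig:proto}
\end{figure}

\noindent\textbf{Linear bandits.} Each $\cX_t$ is a compact subset of the unit ball of $\R^d$, and $\mu_t(x)=\langle x,\theta_t\rangle$.

\medskip\noindent\textbf{Episodic MDPs.} A round is an episode of $H$ steps with finite state and action sets $\mathcal S$ and $\mathcal U$. A decision is a deterministic Markov policy, and the feedback is its trajectory. Step rewards lie in $[-1/H,1/H]$ and $y_t$ is their sum. We use the linear mixture model \citep{Ayoub20}. The side information consists of the initial state and feature maps $\phi_{t,h}$ into the unit ball of $\R^d$ such that, for every $V:\mathcal S\to[-1,1]$,
\begin{equation}\label{eq:mixture}
\E[\text{reward at step }h+V(s_{h+1})\mid s_h=s,u_h=u]=\langle\phi_{t,h}(s,u,V),\theta_t\rangle .
\end{equation}
For $h=H$ we require this only for $V=0$, so $H=1$ is a linear bandit with finitely many decisions. Every tabular MDP fits the model with $d=H|\mathcal S||\mathcal U|(|\mathcal S|+1)$: let $\theta_t$ list all mean rewards and transition probabilities, multiplied by $\sqrt{|\mathcal S|+1}$.

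\medskip
The difficulty lies in not knowing $C_n$. The right amount of exploration depends on it, and in several other nonparametric bandit problems adaptation to unknown smoothness is impossible \citep{LC18,GMW22}. We show that smoothness in time can be adapted to at a logarithmic cost.

\section{Summary of results}

\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] The adversary is oblivious, as in Figure~\ref{fig:proto}.
\item[(A2)] The horizon $n$ is known.
\item[(A3)] $\TV^k(\theta_{1:n})\le C_n$ for some $k\le K$. The agent knows the constant $K$, but neither $k$ nor $C_n$.
\item[(A4)] $\|\theta_t\|\le B$ for a known $B\ge1$.
\end{enumerate}
Assumption (A1) allows any sequence of decision sets. It cannot be dropped: Appendix~\ref{app:adaptive} shows that adaptation fails if the decision sets react to the agent. The bound $B$ enters our rates only through logarithms. The black-box theorem uses only (A1) and (A2). Throughout, $\tilde O$ hides factors polynomial in $K$ and $\log(ndHB/\delta)$, where $\delta\in(0,1)$ is the failure probability.

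\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item We propose \AUD, a wrapper around an arbitrary base learner. Suppose $[n]$ splits into unknown intervals $I_i$ inside which the base learner attains its nominal regret $\rho(\cdot)$. Then \AUD{} has regret $\tilde O(\sum_i\rho(|I_i|))$ (Theorem~\ref{thm:main}).
\item For linear bandits we determine the minimax regret under (A3), up to logarithms, as
\begin{equation}\label{eq:rate}
\min\Big\{n,\ d\sqrt n+d^{\frac{2k+2}{2k+3}}\,n^{\frac{k+2}{2k+3}}\,C_n^{\frac1{2k+3}}\Big\}.
\end{equation}
One policy attains it for all $C_n$ and all $k\le K$ (Proposition~\ref{prop:lower} and Theorem~\ref{thm:linear}).
\item For episodic MDPs whose rewards and transitions both drift, we attain the same dependence on $n$ and $C_n$ in polynomial time (Theorem~\ref{thm:mdp}).
\item We obtain adaptive bounds for H\"older trends, for piecewise polynomial trends, and in terms of the number of changes of the best decision (Section~\ref{sec:ext}).
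\end{itemize}

\noindent\textbf{Notes on key novelties.}
The idea we take from \citet{BW20} is to restart a local polynomial learner when a thresholded multiscale statistic becomes large, and to use that statistic in two directions. It underestimates the true misfit, so restarts are rare. What the thresholding removes is small, so little is lost between restarts. Their statistic is the energy of soft-thresholded wavelet coefficients.

With bandit feedback these coefficients cannot be observed. We attach a different coefficient to each dyadic interval: the amount by which a fresh learner would outscore the current one there. Three devices make it usable.
\begin{enumerate}
\item The two learners play on randomly interleaved rounds of the \emph{same} interval. The moving optimal reward then cancels from the comparison.
\item The rounds that train the current learner do not depend on which coefficients are measured. Measuring a coefficient therefore changes none of the others.
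\item We measure a sparse random sample of the coefficients and restart on the \emph{number} that exceed their thresholds. One large coefficient proves nothing, because a sound learner may spend much of its regret in a short interval. The count estimates a lower bound on its total regret.
\end{enumerate}

\section{Related Work}

\textbf{Forecasting of trends.} The restart scheme of \citet{BW20} extends that of \citet{BW19} for $k=0$. Polynomial comparators in online convex optimization are studied by \citet{BW23} and \citet{WZZ26}. None of these settings requires exploration.

\medskip\noindent\textbf{Variation budgets.} Under a budget on first differences the optimal exponent is $2/3$, for multi-armed bandits \citep{BGZ14}, linear bandits \citep{CSZ22,WL21} and MDPs \citep{Mao21}. \citet{Hu26} approach drifting linear bandits through misspecification. \citet{AGO19} and \citet{CLLW19} removed the need for prior knowledge by exploring on randomly chosen intervals of many lengths, and we borrow this schedule.

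The closest work is the black-box reduction MASTER of \citet{WL21}, which also starts fresh copies of a base learner at random scales. Its tests compare current rewards with optimistic values computed earlier. It therefore needs the optimal reward to be nearly constant between change points, which fails under a linear trend.

\medskip\noindent\textbf{Smooth multi-armed bandits.} \citet{MCY21} treated piecewise polynomial and piecewise H\"older means with known parameters. \citet{JXKF23} gave an $n^{3/5}$ policy for two arms with second order smoothness, and lower bounds for higher orders. \citet{Suk24} attained the optimal exponent adaptively for every H\"older class, using the significant shifts of \citet{SK22}. That bound grows polynomially with the number of arms, which is exponential or infinite in our models. Proposition~\ref{prop:barrier} shows why its benchmark is too weak for linear bandits.

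\begin{table}[h!]
\centering\small
\caption{\emph{Dependence on $n$, up to logarithms, for a trend with $k\ge1$, $C_n=O(1)$ and first order variation $\Theta(1)$.}}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Policy}&\textbf{Model}&\textbf{Regret}&\textbf{Budget known?}\\\hline
\citet{Mao21}&tabular MDPs&$n^{2/3}$&Yes\\\hline
\citet{WL21}&linear bandits (fixed set), MDPs&$n^{2/3}$&No\\\hline
\citet{JXKF23}&two arms, H\"older, $k=1$&$n^{3/5}$&Yes\\\hline
\citet{Suk24}&few arms, H\"older&$n^{(k+2)/(2k+3)}$&No\\\hline
\AUD{} (\textbf{this paper})&linear bandits, MDPs, $\TV^k$&$n^{(k+2)/(2k+3)}$&No\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Tools.} Our base learners are standard methods run on polynomial features. One is exponential weighting of experts \citep{ACFS02} with the linear reward estimator used by \citet{BCK12}. The other is value-targeted regression \citep{Ayoub20}, with misspecification handled as in \citet{Zanette20}. Lemma~\ref{lem:tree} is a stopping argument familiar from tree approximation \citep{CDDD01}, and Lemma~\ref{lem:boost} resembles elimination of learners in model selection \citep{PDGB20}. The lower bound combines the smooth bumps of \citet{JXKF23} with the usual hypercube construction \citep[Chapter 24]{LS20}.

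\section{Main results}
Proofs are given in the appendix.

\subsection{Limitations of piecewise constant benchmarks}
We begin with the rate to aim for.

\begin{proposition}[Minimax regret]\label{prop:lower}
For each $k\ge0$ there is $c_k>0$ with the following property. For all $n,d,C_n$ and every policy, there is a linear bandit with a fixed finite decision set, $B=1$ and $\TV^k(\theta_{1:n})\le C_n$ on which $\E R_n$ is at least $c_k$ times \eqref{eq:rate}.
\end{proposition}

Existing adaptive analyses split time into intervals, pay about $\sqrt\ell$ on an interval of length $\ell$, and compete there with one fixed decision. No such analysis can reach \eqref{eq:rate} for $k\ge2$.

\begin{proposition}\label{prop:barrier}
There is a linear bandit on the unit disc of $\R^2$, with $\theta_t$ affine in $t$, such that every partition of $[n]$ into intervals satisfies
\[
\sum_i\Big(\sqrt{|I_i|}+\min_x\sum_{t\in I_i}g_t(x)\Big)=\Omega(n^{3/5}).
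\]
\end{proposition}

In this example $\TV^k=0$ for all $k\ge1$, so \eqref{eq:rate} is of order $\sqrt n$. The base learner must therefore follow a moving optimum, and the restart rule must let it do so.

\subsection{Policy}
We use the following notation.
\begin{itemize}
\item $\Lambda=\log(10n^2/\delta)$ and $G=\lfloor\log_2n\rfloor+2$. Note that $2\le G\le\Lambda$.
\item A \emph{rate} is a function $\rho(\ell)=a\ell^\alpha$ with $\alpha\in[1/2,1]$ and $a\ge5\sqrt\Lambda$.
\item A \emph{base learner} $\cA$ supplies a fresh copy $\cA(J)$ for each interval $J$. In any round of $J$ the copy can be asked for a randomized recommendation. It is \emph{trained} if that recommendation is played and the feedback is passed to it. Only training changes its state.
\item The \emph{dyadic intervals} of a block of $2^m$ rounds are the block, its halves, its quarters, and so on down to single rounds.
\end{itemize}

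\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{14.5cm}
\AUD: inputs are a base learner $\cA$, a rate $\rho$, the horizon $n$ and $\delta$. Start with $m=0$ and stop after round $n$.
\begin{enumerate}
\item Let the block $Q$ be the next $2^m$ rounds. Start an \emph{incumbent} $\cA(Q)$ and set $X=0$.
\item Independently for each dyadic $J\subseteq Q$, draw $\xi_J\sim\mathrm{Bernoulli}(p_J)$, where $p_J=\rho(|J|)/\rho(|Q|)$. If $\xi_J=1$, create an active \emph{challenger} $\cA(J)$ with score $Z_J=0$.
\item For each $t\in Q$:
\begin{enumerate}
\item Ask the incumbent for a recommendation $x_t^{\inc}$. Then draw a label $j_t$ uniformly from the $G$ values $\{\inc,0,1,\dots,G-2\}$.
\item If $j_t=\inc$, play $x_t^{\inc}$ and train the incumbent. If $j_t=j$ and the dyadic interval of length $2^j$ containing $t$ has an active challenger, play its recommendation and train it. In all other cases play $x_t^{\inc}$ and discard the feedback.
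\item For each active challenger with $t\in J$, where $|J|=2^j$:
\begin{enumerate}
\item add $y_t(\mathbf 1\{j_t=j\}-\mathbf 1\{j_t=\inc\})$ to $Z_J$;
\item if $Z_J<-2\rho(|J|)$, deactivate the challenger;
\item if $t$ is the last round of $J$ and $Z_J>2\rho(|J|)$, increase $X$ by one.
\end{enumerate}
\item Restart rule: if $X>3\Lambda$, set $m=0$ and go to step 1.
\end{enumerate}
\item Increase $m$ by one and go to step 1.
\end{enumerate}
\end{minipage}}
\end{figure}

A score above $2\rho(|J|)$ certifies that the incumbent lost at least $\rho(|J|)$ on $J$. That interval is examined with probability $p_J$, so each unit of $X$ stands for $\rho(|Q|)$ of regret, whatever the length of $J$. The policy restarts when this estimate exceeds what a sound incumbent could have lost. Step 3(c)ii limits the damage done by a challenger whose interval contains a change.

\subsection{Performance Guarantees}
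For a fixed set $\cT\subseteq J$, let $R_\cA(J,\cT)$ be the sum of the gaps of the recommendations of $\cA(J)$ over $\cT$, when it is trained on exactly those rounds.

\begin{definition}
An interval $I$ is \emph{easy} if $\Pr(R_\cA(J,\cT)>\rho(|J|))\le e^{-\Lambda}$ for all intervals $J\subseteq I$ and all $\cT\subseteq J$. It is \emph{easy on average} if $\E R_\cA(J,\cT)\le\rho(|J|)$ for all such $J$ and $\cT$.
\end{definition}

\begin{theorem}\label{thm:main}
Fix any environment as in Figure~\ref{fig:proto} and any partition of $[n]$ into easy intervals $I_1,\dots,I_M$. With probability at least $1-\delta$, \AUD{} satisfies
\[
R_n\le c\,\Lambda^2\sum_{i=1}^M\rho(|I_i|),
\]
where $c$ is an absolute constant. If the intervals are only easy on average, the same holds with $\Lambda^4$ in place of $\Lambda^2$, provided \AUD{} is run with the learner $\cA^+$ of Lemma~\ref{lem:boost} and the rate $150\Lambda^2\rho$.
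\end{theorem}

\begin{proof}[Proof sketch]
The argument, given in full in Appendix~\ref{app:analysis}, has three steps.
\begin{enumerate}
\item Up to noise, each score is the incumbent's regret minus the challenger's. All scores, measured or not, can be defined independently of the coins $\xi_J$.
\item Gaps are nonnegative, so thresholded scores underestimate the incumbent's regret. Hence a block inside an easy interval causes no restart.
\item Inside an easy interval, the incumbent's regret is bounded by the thresholds of the intervals with large scores, plus one term for the interval itself. The restart rule keeps the sum of these thresholds small.\qedhere
\end{enumerate}
\end{proof}

For a learner that fits polynomials in time, intervals of small $k^{th}$ order variation are easy on average. Counting these intervals gives the next two results.

\begin{theorem}[Linear bandits]\label{thm:linear}
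Under (A1)--(A4), \AUD{} with the base learner of Lemma~\ref{lem:linear} satisfies, with probability at least $1-\delta$,
\[
R_n=\tilde O\Big(d\sqrt n+d^{\frac{2k+2}{2k+3}}\,n^{\frac{k+2}{2k+3}}\,C_n^{\frac1{2k+3}}\Big).
\]
\end{theorem}

\begin{theorem}[Episodic MDPs]\label{thm:mdp}
Under (A1)--(A4) and \eqref{eq:mixture}, \AUD{} with the base learner of Lemma~\ref{lem:mdp} satisfies, with probability at least $1-\delta$,
\[
R_n=\tilde O\Big(Hd\sqrt n+H\,d^{\frac{4k+5}{4k+6}}\,n^{\frac{k+2}{2k+3}}\,C_n^{\frac1{2k+3}}\Big).
\]
The number of arithmetic operations and feature evaluations is polynomial in $n,d,K,H,|\mathcal S|,|\mathcal U|$ and $\log(1/\delta)$.
\end{theorem}

In both theorems, and in Section~\ref{sec:ext}, the base learner is first passed through Lemma~\ref{lem:boost}.

\begin{remark}[Adaptive optimality]
Since $R_n\le2n$, Theorem~\ref{thm:linear} matches Proposition~\ref{prop:lower} in $n$, $C_n$ and $d$. Its base learner takes time exponential in $d$. Theorem~\ref{thm:mdp} with $H=1$ gives polynomial time at the price of a factor $d^{1/(4k+6)}$. For MDPs we claim optimality only in $n$ and $C_n$.
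\end{remark}

\begin{remark}[Overhead]
If each challenger is created when its interval begins, \AUD{} stores at most $G$ copies of its base learner and asks for at most two recommendations per round.
\end{remark}

\section{Extensions}\label{sec:ext}
The first two extensions use the policy of Theorem~\ref{thm:linear} unchanged.

\subsection{Sobolev and H\"older classes}
By the Cauchy--Schwarz inequality, a bound on $\sum_t\|D^{k+1}\theta_t\|^2$ implies one on $\TV^k$. Sobolev trends are therefore already covered. The policy also adapts to fractional smoothness.

\begin{corollary}\label{cor:holder}
Let $\theta_t=f(t/n)$, where $\|f^{(k)}(u)-f^{(k)}(v)\|\le L|u-v|^{\nu-k}$ for some $k\le K$ and $\nu\in(k,k+1]$. With probability at least $1-\delta$,
\[
R_n=\tilde O\Big(d\sqrt n+d^{\frac{2\nu}{2\nu+1}}\,n^{\frac{\nu+1}{2\nu+1}}\,L^{\frac1{2\nu+1}}\Big).
\]
\end{corollary}

The exponent of $n$ is optimal already for multi-armed bandits \citep{JXKF23,Suk24}.

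\subsection{Optimality under exact sparsity}
\begin{corollary}\label{cor:sparse}
Suppose that for some $k\le K$, at most $S<n$ of the differences $D^{k+1}\theta_t$ are nonzero. With probability at least $1-\delta$, $R_n=\tilde O(d\sqrt{(S+1)n})$. Every policy has worst-case expected regret $\Omega\big(\min\{n,d\sqrt{(S+1)n/(k+1)}\}\big)$ on this class.
\end{corollary}

\subsection{Changes of the best decision}
Theorem~\ref{thm:main} also accepts base learners designed for adversarial rewards. The rewards may then change in every round, and only changes of the best decision are charged.

\begin{corollary}\label{cor:switch}
Let the decision set be fixed. Suppose that on every $\cT\subseteq J$, the copy $\cA(J)$ has expected regret at most $\rho(|J|)/2$ against each fixed decision. Call $I$ \emph{safe} if some $x$ satisfies $\sum_{t\in J}g_t(x)\le\rho(|J|)/2$ for all intervals $J\subseteq I$. For any partition into safe intervals, $R_n=\tilde O(\sum_i\rho(|I_i|))$ with probability at least $1-\delta$.

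In particular, if some sequence of optimal decisions changes $S$ times, the following bounds are attained without knowing $S$:
\begin{enumerate}
\item $\tilde O(d\sqrt{(S+1)n})$ for linear bandits;
\item $\tilde O(\sqrt{A(S+1)n\log|\Pi|})$ for contextual bandits with $A$ actions, where the decisions are the policies in a finite class $\Pi$ and the joint law of context and rewards may change in every round.
\end{enumerate}
\end{corollary}

For multi-armed bandits this recovers, up to logarithms, the results of \citet{SK22} and \citet{AGL23}. In the two listed settings, the switching bounds of \citet{WL21} and \citet{CLLW19} count every change of the distribution.

\section{Conclusion}
We showed that an agent with bandit feedback can exploit trends of any fixed order at the minimax rate, without knowing their variation. The main tool is a restart rule that certifies regret from randomized comparisons. Three questions remain: the best logarithmic factors, an efficient policy with the optimal dependence on $d$, and MDPs without resets, where rounds cannot be freely interleaved.

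\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{APS11} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abbasi-Yadkori et al.(2023)]{AGL23} Y. Abbasi-Yadkori, A. Gy\"orgy, N. Lazi\'c. A new look at dynamic regret for non-stationary stochastic bandits. \emph{JMLR}, 2023.
\bibitem[Auer et al.(2002)]{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem[Auer et al.(2019)]{AGO19} P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem[Ayoub et al.(2020)]{Ayoub20} A. Ayoub, Z. Jia, C. Szepesv\'ari, M. Wang, L. Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem[Baby and Wang(2019)]{BW19} D. Baby, Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
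\bibitem[Baby and Wang(2020)]{BW20} D. Baby, Y.-X. Wang. Adaptive online estimation of piecewise polynomial trends. \emph{NeurIPS}, 2020. arXiv:2010.00073.
\bibitem[Baby and Wang(2023)]{BW23} D. Baby, Y.-X. Wang. Second order path variationals in non-stationary online learning. \emph{AISTATS}, 2023.
\bibitem[Besbes et al.(2014)]{BGZ14} O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. \emph{NeurIPS}, 2014.
\bibitem[Bubeck et al.(2012)]{BCK12} S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem[Chen et al.(2019)]{CLLW19} Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits: efficient, optimal and parameter-free. \emph{COLT}, 2019.
\bibitem[Cheung et al.(2022)]{CSZ22} W. C. Cheung, D. Simchi-Levi, R. Zhu. Hedging the drift: learning to optimize under nonstationarity. \emph{Management Science}, 2022.
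\bibitem[Cohen et al.(2001)]{CDDD01} A. Cohen, W. Dahmen, I. Daubechies, R. DeVore. Tree approximation and optimal encoding. \emph{Appl. Comput. Harmon. Anal.}, 2001.
\bibitem[Gur et al.(2022)]{GMW22} Y. Gur, A. Momeni, S. Wager. Smoothness-adaptive contextual bandits. \emph{Operations Research}, 2022.
\bibitem[Hu et al.(2026)]{Hu26} Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
\bibitem[Jia et al.(2023)]{JXKF23} S. Jia, Q. Xie, N. Kallus, P. Frazier. Smooth non-stationary bandits. \emph{ICML}, 2023.
\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Locatelli and Carpentier(2018)]{LC18} A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. \emph{COLT}, 2018.
\bibitem[Manegueu et al.(2021)]{MCY21} A. G. Manegueu, A. Carpentier, Y. Yu. Generalized non-stationary bandits. arXiv preprint, 2021.
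\bibitem[Mao et al.(2021)]{Mao21} W. Mao, K. Zhang, R. Zhu, D. Simchi-Levi, T. Ba\c sar. Near-optimal model-free reinforcement learning in non-stationary episodic MDPs. \emph{ICML}, 2021.
\bibitem[Marinov and Zimmert(2021)]{MZ21} T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem[Pacchiano et al.(2020)]{PDGB20} A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv preprint, 2020.
\bibitem[Suk(2024)]{Suk24} J. Suk. Adaptive smooth non-stationary bandits. arXiv preprint, 2024.
\bibitem[Suk and Kpotufe(2022)]{SK22} J. Suk, S. Kpotufe. Tracking most significant arm switches in bandits. \emph{COLT}, 2022.
\bibitem[Wang et al.(2026)]{WZZ26} Y.-H. Wang, P. Zhao, Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
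\bibitem[Wei and Luo(2021)]{WL21} C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem[Zanette et al.(2020)]{Zanette20} A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.
\end{thebibliography}

\appendix

\section{Background}
We use the following standard results.

\begin{fact}[Azuma--Hoeffding]\label{f:azuma}
If $N_0=0,N_1,\dots,N_\ell$ is a martingale whose increments are at most $3$ in absolute value, then $\Pr(\max_t|N_t|>x)\le2e^{-x^2/(18\ell)}$.
\end{fact}

\begin{fact}\label{f:mult}
Let $U_1,\dots,U_\ell\in[0,1]$ be adapted to a filtration, with conditional means $\bar U_t$. Each of the inequalities
\[
\textstyle\sum_tU_t\le2\sum_t\bar U_t+x,\qquad\sum_t\bar U_t\le2\sum_tU_t+2x
\]
holds with probability at least $1-e^{-x}$.
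\end{fact}
Indeed $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp\sum(U_t-2\bar U_t)$ and $\exp\sum(\bar U_t/2-U_t)$ are supermartingales, and Markov's inequality applies.

\begin{fact}[{\citealp[Theorem 1 and Lemma 11]{APS11}}]\label{f:ridge}
Let $\psi_1,\dots,\psi_\ell$ be predictable vectors in the unit ball of $\R^{d'}$, and let $\eta_t$ be conditionally centered and $\sigma$-subgaussian. Put $\Sigma_t=\lambda I+\sum_{s\le t}\psi_s\psi_s^\top$ and $\Gamma=d'\log(1+\ell/\lambda)$. With probability at least $1-\delta'$, for all $t$,
\[
\Big\|\sum_{s\le t}\eta_s\psi_s\Big\|_{\Sigma_t^{-1}}^2\le\sigma^2\big(\Gamma+2\log(1/\delta')\big).
\]
Moreover, $\sum_t\min\{1,\|\psi_t\|^2_{\Sigma_{t-1}^{-1}}\}\le2\Gamma$ always.
\end{fact}

\begin{fact}[{Kiefer--Wolfowitz; \citealp[Theorem 21.1]{LS20}}]\label{f:kw}
Every finite set in $\R^d$ carries a distribution whose second moment matrix $\Sigma$ has the span of the set as its range and satisfies $x^\top\Sigma^{+}x\le d$ on the set. Here $\Sigma^+$ is the pseudoinverse.
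\end{fact}

A rate $\rho$ is increasing and subadditive. Since $\alpha\ge1/2$,
\begin{equation}\label{eq:geom}
\sum_{r\ge0}\rho(2^{-r}\ell)\le3.5\,\rho(\ell).
\end{equation}

\section{Analysis}\label{app:analysis}

\subsection{Connecting scores and regret}
Fix the partition $I_1,\dots,I_M$ into easy intervals, which we call \emph{pieces}. Fix a block $Q$ of length $2^m$ and condition on everything before it. Then $2^m\le n$, so $m+1\le G\le\Lambda$. If $Q$ extends beyond $n$, pad the environment with rounds that have one decision, of reward zero.

The \emph{full run} of $Q$ is the interaction in which every dyadic $J$ has a challenger, none is deactivated, and no restart occurs. Each round trains at most one learner, the one named by its label. A learner's state depends only on the rounds that train it. By (A1), the law of its feedback does not depend on what is played in other rounds.

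We may therefore generate the actual run as follows. First generate the full run, and draw the coins $\xi_J$ \emph{independently} of it. Copy from the full run the labels, the incumbent's recommendations, and the decision and feedback of every round that actually trains a learner. In the remaining rounds draw fresh feedback, which the policy discards.

The following quantities refer to the full run. For $U\subseteq Q$ let
\[
r^{\inc}(U)=\sum_{t\in U:\,j_t=\inc}g_t(x_t^{\inc}).
\]
For a dyadic $J$ of length $2^j$ and $t\in J$, write $J_{\le t}=\{s\in J:s\le t\}$. Let $r_J(t)$ be the sum of the challenger's gaps over its training rounds in $J_{\le t}$, and let $Z_J(t)$ be its score after round $t$. Then
\begin{equation}\label{eq:score}
Z_J(t)=r^{\inc}(J_{\le t})-r_J(t)+N_J(t),
\end{equation}
where
\[
N_J(t)=\sum_{s\in J_{\le t}}\big(y_s+g_s(x_s)\big)\big(\mathbf 1\{j_s=j\}-\mathbf 1\{j_s=\inc\}\big).
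\]
Call $J$ \emph{flagged} if $Z_J$ never falls below $-2\rho(|J|)$ and ends above $2\rho(|J|)$. Put
\[
W(t)=\sum_{J\text{ flagged},\ \max J\le t}p_J,\qquad X(t)=\sum_{J\text{ flagged},\ \max J\le t}\xi_J .
\]
As long as the block is being played, $X(t)$ is the policy's counter after round $t$.

\begin{lemma}[\textbf{good event}]\label{lem:good}
With probability at least $1-9ne^{-\Lambda}$, all of the following hold.
\begin{enumerate}
\item[(E1)] $|N_J(t)|\le\rho(|J|)$ for all dyadic $J$ and all $t\in J$.
\item[(E2)] If $J$ lies in a piece, then $r_J(\max J)\le\rho(|J|)$. If $Q$ lies in a piece, then $r^{\inc}(Q)\le\rho(|Q|)$.
\item[(E3)] $X(t)\le2W(t)+\Lambda$ and $W(t)\le2X(t)+2\Lambda$ for all $t\in Q$.
\item[(E4)] $\sum_J\xi_J\rho(|J|)\le3\Lambda\rho(|Q|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given the past, the label and the decision, $y_s+g_s(x_s)$ has mean $\sup_x\mu_s(x)$. This number does not depend on the label, and the labels $j$ and $\inc$ are equally likely. So $N_J$ is a martingale with increments bounded by $3$. Since $\rho(\ell)^2\ge25\Lambda\ell$, Fact~\ref{f:azuma} bounds the failure probability of (E1) by $2e^{-\Lambda}$ for each $J$.

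Given the labels, each learner is trained on a fixed set of rounds. Each statement in (E2) therefore fails with probability at most $e^{-\Lambda}$, by the definition of an easy interval.

Given the full run, $X(t)$ is a sum of independent Bernoulli variables with total mean $W(t)$. Fact~\ref{f:mult} gives (E3) with failure probability $2e^{-\Lambda}$ for each $t$.

For (E4), the independent variables $\xi_Jp_J\in[0,1]$ have total mean
\[
\sum_Jp_J^2=\sum_{j=0}^m2^{(m-j)(1-2\alpha)}\le m+1\le\Lambda,
\]
so Fact~\ref{f:mult} applies again. There are fewer than $2n$ dyadic intervals, and a union bound finishes the proof.
\end{proof}

The next three lemmas assume (E1)--(E4).

\begin{lemma}[\textbf{shrinkage}]\label{lem:shrink}
If $Q$ lies in a piece, the restart rule does not fire in $Q$.
\end{lemma}
\begin{proof}
If $J$ is flagged, then \eqref{eq:score}, (E1) and $r_J\ge0$ give $r^{\inc}(J)>\rho(|J|)$. Dyadic intervals of one length are disjoint and gaps are nonnegative, so
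\[
\rho(|Q|)\,W(t)\le(m+1)\,r^{\inc}(Q)\le\Lambda\rho(|Q|)
\]
by (E2). Now (E3) gives $X(t)\le3\Lambda$ for all $t$.
\end{proof}

\begin{lemma}[\textbf{thresholding error}]\label{lem:tree}
If a dyadic interval $J$ lies in a piece, then
\[
r^{\inc}(J)\le4\rho(|J|)+8\sum_{J'\subseteq J\text{ flagged}}\rho(|J'|).
\]
\end{lemma}
\begin{proof}
We use induction on $|J|$. By \eqref{eq:score}, (E1) and (E2), the score $Z_J$ never falls below $-2\rho(|J|)$.

If $J$ is not flagged, its score must then end at or below $2\rho(|J|)$. The same three facts give $r^{\inc}(J)\le4\rho(|J|)$.

If $J$ is flagged, then $|J|\ge2$, because one round adds at most $1<2\rho(1)$ to the score. Add the bounds for the two halves of $J$. Their leading terms sum to at most $8\rho(|J|)$, which is the term $J'=J$.
\end{proof}

\subsection{Bounding the Regret}
Let $\bar Q\subseteq Q$ be the set of rounds of the block that are actually played.

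\begin{lemma}[\textbf{regret in a block}]\label{lem:block}
We have
\[
r^{\inc}(\bar Q)\le65\Lambda\rho(|Q|)+28\sum_i\rho(|\bar Q\cap I_i|).
\]
The rounds of $\bar Q$ played by challengers contribute regret at most $G\,r^{\inc}(\bar Q)+12\Lambda\rho(|Q|)$.
\end{lemma}
\begin{proof}
Let $\tau=\max\bar Q$. Round $\tau$ contributes at most $2\le\Lambda\rho(|Q|)$ to $r^{\inc}(\bar Q)$. If $\bar Q$ has earlier rounds, no restart occurred in them. Then $X(\tau-1)\le3\Lambda$, and $W(\tau-1)\le8\Lambda$ by (E3).

Split each interval $(\bar Q\setminus\{\tau\})\cap I_i$ into dyadic intervals, at most two of each length, and apply Lemma~\ref{lem:tree} to each. By \eqref{eq:geom}, the leading terms for piece $i$ total at most $28\rho(|\bar Q\cap I_i|)$. Every flagged interval that appears ends before $\tau$ and appears once. The flagged terms therefore total at most $8\rho(|Q|)W(\tau-1)\le64\Lambda\rho(|Q|)$. This proves the first claim.

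Now take $J$ with $\xi_J=1$ that meets $\bar Q$. Let $t$ be the last round of $J\cap\bar Q$ at whose start the challenger is active. Then $Z_J(t)\ge-2\rho(|J|)-1$, so \eqref{eq:score} and (E1) give
\[
r_J(t)\le r^{\inc}(J\cap\bar Q)+4\rho(|J|).
\]
This holds whether or not $J$ lies in a piece. Sum over $J$, using (E4) and the fact that there are at most $G$ lengths.
\end{proof}

\begin{lemma}[\textbf{bin control}]\label{lem:bins}
If (E1)--(E4) hold in every block, then
\[
\sum_Q\Big(\rho(|Q|)+\sum_i\rho(|\bar Q\cap I_i|)\Big)\le50\sum_i\rho(|I_i|).
\]
\end{lemma}
\begin{proof}
The restarts cut $[n]$ into \emph{bins}. The blocks of a bin $E$ have lengths $1,2,\dots,2^m$, where $2^m\le|E|$. By \eqref{eq:geom} and subadditivity, their values $\rho(|Q|)$ sum to at most $3.5\sum_i\rho(|E\cap I_i|)$.

Fix $i$ and consider the nonempty sets $\bar Q\cap I_i$ within $E$. All but the first and last are whole blocks of distinct lengths, so together they contribute at most $5.5\rho(|E\cap I_i|)$. The left side of the lemma is thus at most $9\sum_i\sum_E\rho(|E\cap I_i|)$.

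Fix $i$ again. The first and last bins that meet $I_i$ contribute at most $2\rho(|I_i|)$ to the inner sum. Any other bin $E$ that meets $I_i$ lies inside it and ends with a restart. By Lemma~\ref{lem:shrink}, its last block, of length $2^m$, extends beyond $I_i$.

Let $u$ be the number of rounds of $I_i$ that remain when $E$ begins. Then $|E|\le u<2^{m+1}\le2|E|$, so $E$ uses more than half of those rounds. The successive bins of this kind therefore have lengths at most $|I_i|,|I_i|/2,|I_i|/4,\dots$. By \eqref{eq:geom}, $\sum_E\rho(|E\cap I_i|)\le5.5\rho(|I_i|)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
In the actual run, apply Fact~\ref{f:mult} to $U_t=\frac12g_t(x_t^{\inc})\mathbf 1\{j_t=\inc\}$. Its mean given the past and $x_t^{\inc}$ is $g_t(x_t^{\inc})/(2G)$. With probability at least $1-e^{-\Lambda}$,
\[
\sum_{t=1}^ng_t(x_t^{\inc})\le2G\sum_Qr^{\inc}(\bar Q)+4G\Lambda .
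\]
There are at most $n$ blocks. So this event and those of Lemma~\ref{lem:good} all hold with probability at least $1-10n^2e^{-\Lambda}=1-\delta$.

Every decision comes from the incumbent or from a challenger. By the second claim of Lemma~\ref{lem:block},
\[
R_n\le3G\sum_Qr^{\inc}(\bar Q)+12\Lambda\sum_Q\rho(|Q|)+4G\Lambda .
\]
The first claim of Lemma~\ref{lem:block}, Lemma~\ref{lem:bins} and $G\le\Lambda$ give the first assertion. The second follows from the first and Lemma~\ref{lem:boost}.
\end{proof}

\subsection{From expected regret to high probability}

\begin{lemma}\label{lem:boost}
From $\cA$ and $\rho$ one can build a learner $\cA^+$, using $\lceil2\Lambda\rceil$ copies of $\cA$, with the following property. Every interval that is easy on average for $(\cA,\rho)$ is easy for $(\cA^+,150\Lambda^2\rho)$.
\end{lemma}
\begin{proof}
Write $q=\lceil2\Lambda\rceil\le2.5\Lambda$ and $\rho=\rho(|J|)$. The learner $\cA^+(J)$ holds $q$ copies of $\cA(J)$, all initially alive, with totals $Y_i=0$.

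When asked for a recommendation, it collects one from every live copy and then draws an index $i$ uniformly from $[q]$. If copy $i$ is alive, its recommendation is used; in a training round that copy is trained and the reward is added to $Y_i$. If copy $i$ is dead, the recommendation of the first live copy is used and nothing is updated. A copy dies when its total is more than $5\rho$ below that of a live copy.

Fix $\cT\subseteq J$, with $J$ inside an interval that is easy on average. As before, couple the run with one in which no copy dies. Let $r_i$ be the running regret of copy $i$ on its training rounds in that run.

Given the indices, the copies are independent. By Markov's inequality each has final regret at most $3\rho$ with probability at least $2/3$. So some copy $i_0$ does, except with probability $3^{-q}\le e^{-2\Lambda}$.

As in \eqref{eq:score}, $Y_i-Y_{i'}=r_{i'}-r_i+N_{ii'}$ for a martingale $N_{ii'}$ with increments bounded by $3$. By Fact~\ref{f:azuma}, all of these stay within $\pm2\rho$, except with probability $q^2e^{-5\Lambda}\le e^{-2\Lambda}$.

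On these events $Y_{i_0}-Y_i\ge-5\rho$ at all times, so $i_0$ never dies. For any copy $i$, up to and including the round of its death, $Y_{i_0}-Y_i\le5\rho+1$. Hence $r_i\le3\rho+(5\rho+1)+2\rho\le11\rho$ over that period. The rounds whose index is alive thus have total regret at most $11q\rho$.

Let $F_t$ be the sum of the gaps of all live recommendations in round $t$. It bounds the regret of that round. The gap of the drawn copy, counted as zero if it is dead, lies in $[0,2]$ and has conditional mean $F_t/q$. Apply Fact~\ref{f:mult} to half of this gap. Except with probability $e^{-2\Lambda}$,
\[
\sum_{t\in\cT}F_t\le22q^2\rho+8q\Lambda\le150\Lambda^2\rho .
\]
The total failure probability is $3e^{-2\Lambda}\le e^{-\Lambda}$.
\end{proof}

\subsection{Connecting $\TV^k$ and easy intervals}
Call $I$ \emph{$b$-flat} if every interval $J\subseteq I$ admits an $\R^d$-valued polynomial $P$ of degree at most $K$ with
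\[
\max_{t\in J}\|\theta_t-P(t)\|\le b/\sqrt{|J|}.
\]
The next lemma is the deterministic counterpart of the bin count of \citet{BW20}.

\begin{lemma}\label{lem:flat}
Under (A3), for every $b>0$, $[n]$ splits into at most $1+2(nC_n^2/b^2)^{1/(2k+3)}$ intervals that are $b$-flat.
\end{lemma}
\begin{proof}
Let $\cV(J)$ be the sum of $\|D^{k+1}\theta_t\|$ over those $t$ with $\{t,\dots,t+k+1\}\subseteq J$. Let $P$, of degree at most $k$, interpolate $\theta$ at the first $\min\{k+1,|J|\}$ points of $J$. If $|J|\le k+1$, the error is zero. Otherwise the differences of $\theta-P$ of orders $0,\dots,k$ vanish at the first point. Summing once bounds $\|D^k(\theta-P)\|$ by $\cV(J)$. Summing $k$ more times gives $\|\theta_t-P(t)\|\le|J|^k\cV(J)$ on $J$. Therefore $I$ is $b$-flat whenever $|I|^{k+1/2}\cV(I)\le b$.

From left to right, choose maximal intervals $I_1,\dots,I_M$ that satisfy this inequality. For $i<M$, the interval $I_i^+$ obtained by adding the next round violates it. Two such intervals share at most one round, so $\sum_i\cV(I_i^+)\le C_n/n^k$. Also $\sum_i|I_i^+|\le2n$. By H\"older's inequality,
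\[
(M-1)\,b^{\frac2{2k+3}}\le\sum_{i<M}|I_i^+|^{\frac{2k+1}{2k+3}}\cV(I_i^+)^{\frac2{2k+3}}\le(2n)^{\frac{2k+1}{2k+3}}\Big(\frac{C_n}{n^k}\Big)^{\frac2{2k+3}}\le2(nC_n^2)^{\frac1{2k+3}}.\qedhere
\]
\end{proof}

Both base learners use the following features on an interval $J$ of length $\ell\le n$. Let $\pi(t)$ collect the values at $t$ of a basis of the polynomials of degree at most $K$ on $J$, orthonormal for the counting measure. Then $\|\pi(t)\|\le1$, because $\pi(t)$ is a row of a matrix with orthonormal columns.

An $\R^d$-valued polynomial $P$ has a coefficient vector $w\in\R^{d'}$, where $d'\le d(K+1)$. It satisfies $\langle x,P(t)\rangle=\langle x\otimes\pi(t),w\rangle$ and $\|w\|^2=\sum_{t\in J}\|P(t)\|^2$. For the polynomial in the definition of $b$-flatness, this gives
\begin{equation}\label{eq:wnorm}
\|w\|\le B\sqrt\ell+b .
\end{equation}

\begin{lemma}[\textbf{experts with linear rewards}]\label{lem:experts}
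In a linear bandit, suppose each of $N\ge2$ experts proposes a decision $x_t^e\in\cX_t$ that does not depend on past play. There is a learner whose expected regret against every expert, on any fixed set of at most $\ell$ rounds, is at most $4\sqrt{d\ell\log N}$.
\end{lemma}
\begin{proof}
If $\ell<d\log N$, the bound is trivial. Otherwise let $\eta=\sqrt{\log N/(4d\ell)}$ and $\gamma=\eta d\le1/2$.

With probability $1-\gamma$, follow an expert drawn from $q_t(e)\propto\exp(\eta\sum_s\hat y_s(e))$, where $s$ runs over earlier training rounds. With probability $\gamma$, sample from the distribution of Fact~\ref{f:kw} on $\{x_t^e\}_e$. Let $\Sigma_t$ be the second moment matrix of the resulting decision, and set $\hat y_t(e)=y_t\,(x_t^e)^\top\Sigma_t^+x_t$.

Conditionally on the past, $\hat y_t(e)$ has mean $\langle x_t^e,\theta_t\rangle$. Moreover $\eta|\hat y_t(e)|\le\eta d/\gamma=1$, and
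\[
\E\sum_eq_t(e)\hat y_t(e)^2\le\sum_eq_t(e)\,(x_t^e)^\top\Sigma_t^+x_t^e\le\frac d{1-\gamma}\le2d .
\]
Using $\exp(z)\le1+z+z^2$ for $|z|\le1$ in the logarithm of the total weight gives, for every $e$,
\[
\sum_t\hat y_t(e)-\sum_{t,e'}q_t(e')\hat y_t(e')\le\frac{\log N}\eta+\eta\sum_{t,e'}q_t(e')\hat y_t(e')^2 .
\]
Take expectations and add $2\gamma\ell$ for the exploration rounds. The total is at most $\log N/\eta+4\eta d\ell=4\sqrt{d\ell\log N}$.
\end{proof}

\begin{lemma}[\textbf{base learner for linear bandits}]\label{lem:linear}
There are a base learner and a known $a=\tilde O(d)$ such that every $d$-flat interval is easy on average for $\rho(\ell)=a\sqrt\ell$.
\end{lemma}
\begin{proof}
Take an $\ell^{-1/2}$-net of the ball \eqref{eq:wnorm} with $b=d$. Its size $N$ can be chosen with $\log N\le d'\log(1+2\sqrt\ell(B\sqrt\ell+d))$. Each point of the net defines a polynomial $P'$, and an expert that proposes a maximizer of $\langle x,P'(t)\rangle$ over $\cX_t$.

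If $J$ lies in a $d$-flat interval, some $P'$ is within $(d+1)/\sqrt\ell$ of $\theta_t$ throughout $J$. Its expert has gap at most $2(d+1)/\sqrt\ell$ in every round. By Lemma~\ref{lem:experts},
\[
\E R_\cA(J,\cT)\le4\sqrt{d\ell\log N}+2(d+1)\sqrt\ell .
\]
Bound $\ell$ by $n$ inside the logarithm, and increase $a$ to $5\sqrt\Lambda$ if necessary.
\end{proof}

\begin{lemma}[\textbf{base learner for MDPs}]\label{lem:mdp}
Under \eqref{eq:mixture}, there are a polynomial time base learner and a known $a=\tilde O(Hd)$ such that every $\sqrt d$-flat interval is easy on average for $\rho(\ell)=a\sqrt\ell$.
\end{lemma}
\begin{proof}
Set $b=\sqrt d$, $\lambda=(B\sqrt\ell+b)^{-2}$, $\Gamma=d'\log(1+\ell/\lambda)$ and $\beta=2\sqrt{\Gamma+2\log(H\ell)}+b+1$.

\emph{The learner.} For each step $h$ it stores pairs $(\psi,z)$ from earlier training episodes. It forms $\Sigma_h=\lambda I+\sum\psi\psi^\top$ and $\hat w_h=\Sigma_h^{-1}\sum z\psi$. In episode $t$ it sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,
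\begin{align*}
\psi_h(s,u)&=\phi_{t,h}(s,u,V_{h+1})\otimes\pi(t),\\
F_h(s,u)&=\langle\psi_h(s,u),\hat w_h\rangle+\beta\|\psi_h(s,u)\|_{\Sigma_h^{-1}}+b/\sqrt\ell .
\end{align*}
Here $V_h(s)$ is $\max_uF_h(s,u)$ clipped to $[-1,1]$. The learner recommends a policy that is greedy for $F$. If trained, it stores for each $h$ the vector $\psi_h(s_h,u_h)$ together with $z=(\text{reward at step }h)+V_{h+1}(s_{h+1})$.

\emph{Confidence.} Let $J$ lie in a $b$-flat interval, and let $w$ be as in \eqref{eq:wnorm}. Each stored pair satisfies $z=\langle\psi,w\rangle+e+\eta$, where $|e|\le b/\sqrt\ell$. The noise $\eta$ is conditionally centered and $2$-subgaussian, since $z\in[-2,2]$. Thus
\[
\|\hat w_h-w\|_{\Sigma_h}\le\Big\|\sum\eta\psi\Big\|_{\Sigma_h^{-1}}+\Big\|\sum e\psi\Big\|_{\Sigma_h^{-1}}+\sqrt\lambda\|w\|.
\]
The middle term is at most $(\sum e^2)^{1/2}\le b$, because $\Sigma_h\succeq\sum\psi\psi^\top$. The last term is at most $1$. By Fact~\ref{f:ridge}, at the start of any given episode we have $\|\hat w_h-w\|_{\Sigma_h}\le\beta$ for all $h$, with probability at least $1-1/\ell$.

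\emph{Regret.} Suppose this holds in episode $t$, and write $T_h(s,u)=\langle\phi_{t,h}(s,u,V_{h+1}),\theta_t\rangle$. Then
\[
T_h\le F_h\le T_h+2\beta\|\psi_h\|_{\Sigma_h^{-1}}+2b/\sqrt\ell .
\]
By backward induction, $V_h$ dominates the optimal value function of episode $t$, and $T_h$ dominates the optimal action values. In particular $F_h\ge T_h\ge-1$. For the greedy action $u$ we have $V_h(s)=\min\{1,F_h(s,u)\}$, and since $\beta\ge1$,
\[
V_h(s)-T_h(s,u)\le2\beta\min\{1,\|\psi_h(s,u)\|_{\Sigma_h^{-1}}\}+2b/\sqrt\ell .
\]
By telescoping, $V_1(s_1)$ minus the value of the recommended policy equals the conditional expectation of $\sum_h(V_h(s_h)-T_h(s_h,u_h))$ along its trajectory. This bounds the gap of the episode. When the confidence bound fails, the gap is at most $2$.

Sum over $\cT$, and use Cauchy--Schwarz with the last part of Fact~\ref{f:ridge}:
\[
\E R_\cA(J,\cT)\le2H\beta\sqrt{2\ell\Gamma}+2Hb\sqrt\ell+2=\tilde O(Hd)\sqrt\ell .
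\]
As before, increase $a$ to $5\sqrt\Lambda$ if necessary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:linear} and~\ref{thm:mdp}}]
For a partition into $M$ intervals that are easy on average with $\rho(\ell)=a\sqrt\ell$, Theorem~\ref{thm:main} and Cauchy--Schwarz give
\begin{equation}\label{eq:aM}
R_n=\tilde O(a\sqrt{Mn}).
\end{equation}
With $M$ from Lemma~\ref{lem:flat}, this is $\tilde O\big(a\sqrt n+a\,n^{\frac{k+2}{2k+3}}(C_n/b)^{\frac1{2k+3}}\big)$. For linear bandits take $a=\tilde O(d)$ and $b=d$. For MDPs take $a=\tilde O(Hd)$ and $b=\sqrt d$. Neither base learner uses $k$ or $C_n$. In the MDP case each round involves $O(\Lambda^2)$ copies of a polynomial time learner.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Section~\ref{sec:ext}}]
For Corollary~\ref{cor:holder}, Taylor's theorem gives error at most $L(\ell/n)^\nu$ on an interval of length $\ell$. Put $\ell_0=(dn^\nu/L)^{2/(2\nu+1)}$. Intervals of length at most $\max\{1,\lfloor\ell_0\rfloor\}$ are $d$-flat. So \eqref{eq:aM} applies with $M\le1+2n/\ell_0=1+2(nL^2/d^2)^{1/(2\nu+1)}$.

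For Corollary~\ref{cor:sparse}, choose maximal intervals with $\cV(I_i)=0$ from left to right. These are flat. Each $I_i^+$ contains a different nonzero difference, so $M\le S+1$.

For Corollary~\ref{cor:switch}, gaps are nonnegative, so the safe decision has total gap at most $\rho(|J|)/2$ on every $\cT\subseteq J$. Safe intervals are therefore easy on average. An interval with a common optimal decision is safe, so \eqref{eq:aM} applies with $M=S+1$. For linear bandits, use Lemma~\ref{lem:experts} with constant experts from a $1/(B\ell)$-net of the decision set. For contextual bandits, use Exp4, whose expected regret on at most $\ell$ rounds is $O(\sqrt{A\ell\log|\Pi|})$ \citep[Theorem 18.1]{LS20}.
\end{proof}

\subsection{Lower bounds}
Let the decision set be $\{\pm1/\sqrt d\}^d$ and let rewards take values in $\{\pm1\}$. Divide the first $M\ell\le n$ rounds into $M$ segments of length $\ell$. On segment $m\in\{0,\dots,M-1\}$ put $\theta_t=\Delta\varphi_tv_m$, where the $v_m$ are independent and uniform on $\{\pm1\}^d$. The weights $\varphi_t\in[0,1]$ are fixed, and equal $1$ on at least a third of each segment.

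\begin{lemma}\label{lem:assouad}
If $\Delta\le\frac14\min\{\sqrt{d/\ell},1/\sqrt d\}$, every policy has $\E R_n\ge M\ell\Delta\sqrt d/6$.
\end{lemma}
\begin{proof}
All means lie in $[-1/4,1/4]$. Flipping one coordinate of $v_m$ changes each mean on segment $m$ by at most $2\Delta/\sqrt d$. Two $\pm1$ variables with means $\mu,\mu'$ have Kullback--Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. By the chain rule, the divergence between the two interactions up to the end of the segment is at most $\frac{16}{15}\cdot4\ell\Delta^2/d<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

So in each round of the segment, each coordinate of $x_t$ disagrees in sign with $v_m$ with probability at least $1/4$. A disagreement costs $2\Delta\varphi_t/\sqrt d$. Summing over coordinates and rounds gives the claim.
\end{proof}

Fix a smooth $\varphi:\R\to[0,1]$ that is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Put $\kappa=\int|\varphi^{(k+1)}|$. For $\ell\ge2$, the weights $\varphi_t=\varphi(t/\ell-m)$ are admissible. Writing a $(k+1)$-fold difference as an average of the $(k+1)^{th}$ derivative shows that
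\begin{equation}\label{eq:bump}
\sum_{t\in\mathbb Z}\big|D^{k+1}[\varphi(t/\ell)]\big|\le\kappa\,\ell^{-k}.
\end{equation}

\begin{proof}[\textbf{Proof of the lower bound in Corollary~\ref{cor:sparse}}]
Take $M=\lfloor S/(k+1)\rfloor+1\ge(S+1)/(k+1)$, $\ell=\lfloor n/M\rfloor$, $\varphi_t\equiv1$ and the largest admissible $\Delta$. Keep $\theta_t$ unchanged after round $M\ell$. Each of the $M-1$ jumps creates at most $k+1$ nonzero differences. Lemma~\ref{lem:assouad} gives $\Omega(\min\{n,d\sqrt{Mn}\})$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
The case $S=0$ above gives $\Omega(\min\{n,d\sqrt n\})$ with a constant parameter. Now let $C_n>0$ and put
\[
\ell_0=(dn^{k+1}/C_n)^{2/(2k+3)},\qquad\ell=\lceil\max\{\ell_0,2d^2\}\rceil .
\]
The term of \eqref{eq:rate} that involves $C_n$ equals $dn/\sqrt{\ell_0}$. If $\ell>n$, then $\ell_0>n$ or $2d^2>n$. In either case the constant parameter already proves the claim.

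Otherwise take $M=\lfloor n/\ell\rfloor$, $\gamma=\min\{1/4,1/\kappa\}$, $\Delta=\gamma\sqrt{d/\ell}$ and $\theta_t=\Delta\sum_{m<M}\varphi(t/\ell-m)v_m$. This $\Delta$ is admissible because $\ell\ge d^2$. By \eqref{eq:bump},
\[
\TV^k(\theta_{1:n})\le n^kM\Delta\sqrt d\,\kappa\ell^{-k}\le d\,n^{k+1}\ell^{-(k+3/2)}\le C_n .
\]
Lemma~\ref{lem:assouad} gives average regret at least $\gamma dn/(12\sqrt\ell)$, which is of order $\gamma\min\{dn/\sqrt{\ell_0},n\}$. Some choice of signs is at least as bad as the average.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:barrier}}]
Let $\theta_t=\frac12(1,t/n)$ and $e_t=\theta_t/\|\theta_t\|$. For $\|x\|\le1$,
\[
g_t(x)=\|\theta_t\|(1-\langle x,e_t\rangle)\ge\tfrac14\|x-e_t\|^2 .
\]
The angle of $e_t$ is $\arctan(t/n)$, so $\|e_t-e_s\|\ge|t-s|/(4n)$. On an interval $I$ of length $\ell$,
\[
\sum_{t\in I}\|x-e_t\|^2\ge\frac1{2\ell}\sum_{s,t\in I}\|e_t-e_s\|^2\ge\frac{\ell^3-\ell}{192\,n^2}.
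\]
The interval therefore contributes $\Omega(\sqrt\ell+\ell^3/n^2)$. The first term is at least $\ell n^{-2/5}$ when $\ell\le n^{4/5}$, and the second is at least $\ell n^{-2/5}$ otherwise. Summing over the partition gives $\Omega(n^{3/5})$.
\end{proof}

\section{Problems with adaptive decision sets}\label{app:adaptive}
Assumption (A1) is needed even when $\theta_{1:n}$ is fixed in advance. A related obstruction for adaptively chosen rewards is due to \citet{MZ21}.

\begin{proposition}
Let $d=1$, fix $k\ge0$, and allow $\cX_t$ to depend on past decisions. Every policy either has expected regret $\Omega(n^{2/3})$ for a constant parameter, or has expected regret $\Omega(n)$ for a parameter sequence on which \eqref{eq:rate}, with $C_n=\TV^k(\theta_{1:n})$, is $O(n^{8/9})$.
\end{proposition}
\begin{proof}
Use $\pm1$ rewards and $M=\lfloor n/\ell\rfloor$ segments of length $\ell=\lceil n^{1/3}\rceil$. In each segment offer $\{0,1\}$ until the agent plays $1$, and offer only $\{0\}$ for the rest of the segment. Offer $\{0\}$ after round $M\ell$. Compare the two environments
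\[
\theta_t\equiv-\tfrac14\qquad\text{and}\qquad\theta_t=-\tfrac14+\tfrac12\sum_{m<M}v_m\varphi(t/\ell-m),
\]
where the $v_m$ are independent uniform signs. By \eqref{eq:bump}, the second has $\TV^k=O(n^{2(k+1)/3})$. For it, \eqref{eq:rate} is $O(n^{(5k+8)/(6k+9)})=O(n^{8/9})$.

Each $v_m$ affects at most one reward, whose mean given the past is $-1/4$. So the observed interaction has the same law in both environments. Let $u$ be the expected number of segments in which $1$ is played. The expected regret in the first environment is $u/4$.

In the second, the event that $1$ is never played in segment $m$ is independent of $v_m$. If it occurs and $v_m=1$, the agent loses $1/4$ in at least $\ell/3$ rounds. Its regret, averaged over the signs, is therefore at least $(M-u)\ell/24$. The two alternatives correspond to $u\ge M/2$ and $u<M/2$.
\end{proof}

\end{document}
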